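# A Sharp Thue–Morse Bound on Slow-Ramp Hysteresis for Aperiodic Masks in a Minimal Model of Visual Rivalry

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of flashing patterns shown to one eye can hide a target shown to the other. In tracking continuous flash suppression (tCFS), the target reappears at a higher contrast than the one at which it disappears. Whyte and colleagues explained this hysteresis by replacing the flashing mask with a constant input whose adaptation strength is reduced and fitted to data. Here we determine how much of that reduction flashing can deliver. We use their model with instantaneous firing rates, and let each frame drive one of $N$ identical populations in a stationary ergodic order. In the limit of slow contrast ramps, we prove that cyclic order is optimal and that every aperiodic order is worse by an explicit amount given by the Thue–Morse sequence. This bound is sharp for every $N\ge2$, frame duration and adaptation strength. For two populations at 10 Hz with the published parameters, every aperiodic mask loses at least 89% of the limiting hysteresis produced by strict alternation. For Markov masks, the limit depends only on the shortest possible interval between repeats. Finally, we give a mask for which, at sufficiently slow ramps, the predicted equality of dominance and suppression duration distributions fails.

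## 1 Introduction

In continuous flash suppression, a mask refreshed about ten times per second keeps a target in the other eye out of awareness for long periods [1]. The tracking version of the paradigm lowers the target's contrast while it is seen and raises it while it is not [2]. The gap between the resulting breakthrough and suppression thresholds is the depth of hysteresis.

Whyte and colleagues [3] derived expressions for this depth from Wilson's minimal model of rivalry [4]. At slow contrast rates their depth is governed by the stationary term

$$
M\left(\frac{a}{1+g_M-\varepsilon}-\frac{1+g_S-\varepsilon}{a}\right). \tag{1}
$$

Here $M$ is the mask drive, $a$ is inhibition, $\varepsilon$ is recurrent excitation, and $g_M,g_S$ are the adaptation strengths of the mask and target populations. They also predicted that dominance and suppression durations have approximately the same distribution.

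Flashing enters that theory through one number. The target has $g_S=3$, whereas the mask is given the fitted value $g_M=1.7$. The justification goes back to Shimaoka and Kaneko [5], who showed that periodically driving different populations lengthens suppression. This leaves open how low $g_M$ can be. It also leaves open whether a random mask, the kind used in experiments, can do as well as a periodic one.

Here we answer both questions for slow ramps, in a version of the model in which each frame drives one population. We show that equation 1 holds with an adaptation strength determined by the order of the frames (Theorem 1). Our main result gives sharp lower bounds on that strength, both for all masks and for aperiodic masks (Theorem 2). We then treat Markov masks (Theorem 3) and the prediction about durations (Theorem 4).

Several of the mathematical ideas have precedents. The optimality of evenly spaced schedules is familiar in queueing [6,7]. Period doubling that ends at the Thue–Morse sequence is known for lexicographically constrained binary sequences and for unique expansions in non-integer bases [8–10]. Our Lemma 2 is a weighted version of that phenomenon and uses the same substitution. The main new step is to reduce the nonlinear problem with $N$ populations to that binary problem. The role of periodic words in rare events, used in Theorem 3, is also well known [11].

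## 2 Model

We replace the mask population of [3] by $N$ populations, and give every population the same adaptation strength $g>0$:

$$
\begin{aligned}
\tau_E\dot E_i&=-E_i+f\big(M\,\mathbf 1\{\sigma(t)=i\}+\varepsilon E_i-aE_S-gH_i\big), &\tau_H\dot H_i&=-H_i+E_i,\\
\tau_E\dot E_S&=-E_S+f\big(S+\varepsilon E_S-a\textstyle\sum_iE_i-gH_S\big), &\tau_H\dot H_S&=-H_S+E_S .
\end{aligned}
$$

Here $f(x)=\max(x,0)$, and $\sigma(t)$ is the population driven by the current frame. We assume $0\le\varepsilon<1$ and the winner-take-all condition $a>1-\varepsilon$.

As in [3], we separate the timescales: firing rates adjust instantly, including at changes of frame. We measure time in units of $\tau_H$ and drive in units of $M$. Frames last $\Delta>0$, and the contrast rate is $\gamma\in(0,1]$. Put

$$
r=\frac a{1-\varepsilon},\qquad p=\frac g{1-\varepsilon},\qquad P=1+p,\qquad \delta=\frac pP .
$$

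The scaled adaptation variables are $x_i=gH_i/M$ and $y=gH_S/M$. The net drives of mask and target are $u=1-x_{\sigma(t)}$ and $v=S-y$. **All our results concern the following reduced model:**

$$
\begin{array}{lllll}
\text{target suppressed:}&\dot x_i=-x_i+pu\,\mathbf 1\{\sigma(t)=i\},&\dot y=-y,&\dot S=\gamma,&\text{until }v>ru;\\
\text{target dominant:}&\dot x_i=-x_i,&\dot y=-y+pv,&\dot S=-\gamma,&\text{until }u>rv.
\end{array}\tag{2}
$$

We take $\sigma(t)$ to be right-continuous. A trial starts without adaptation, with the target dominant and $S(0)>1/r$.

In cycle $n$, suppression starts at contrast $s_n$, lasts $U_n$, and ends in breakthrough at $b_n=s_n+\gamma U_n$. Dominance then lasts $D_n$. The depth of hysteresis is

$$\mathcal H_n=b_n-s_{n+1}=\gamma D_n .$$

A *mask* is a stationary ergodic sequence of frames $(\sigma_t)_{t\in\mathbb Z}$ with values in $\{1,\dots,N\}$. This includes periodic sequences with a random starting phase, independent frames, and irreducible Markov chains. A mask is *cyclic* if it repeats one fixed ordering of all $N$ populations, and *aperiodic* if it is not almost surely periodic.

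A *long-run law* is a weak limit point, as $n\to\infty$, of the law of a cycle chosen uniformly from the first $n$. We write $\langle\cdot\rangle$ for the corresponding limit of averaged expectations, passing to a subsequence where needed. Our statements hold for every such choice.

## 3 Hysteresis at slow contrast rates

Suppose the mask remains dominant, and put

$$c=\delta(1-e^{-P\Delta}),\qquad \lambda_\ell=e^{-(p+\ell)\Delta}.$$

If a population ends a frame with adaptation $x$ and is next driven $\ell$ frames later, it ends that frame with adaptation $c+\lambda_\ell x$. When it is driven in frames $\dots<t_{j-1}<t_j$, its adaptation at the end of frame $t_j$ is therefore the *load*

$$
\xi_{t_j}=c\sum_{k\ge0}e^{-\Delta(pk+t_j-t_{j-k})}. \tag{3}
$$

By ergodicity, the *peak load* $X=\sup_t\xi_t$ is almost surely constant. Define

$$
B=r(1-X),\qquad S_*=\frac Pr,\qquad A=B-S_*,\qquad g_{\rm eff}=(1-\varepsilon)\frac X{1-X}. \tag{4}
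$$

Then $MA$ is exactly equation 1 with $g_M=g_{\rm eff}$ and $g_S=g$.

**Theorem 1.** *For every mask, almost surely $\mathcal H_n\ge A-\delta\gamma$ in every cycle. As $\gamma\to0$, the lower and upper limits of the running mean $n^{-1}\sum_{j\le n}\mathcal H_j$ are almost surely within $o(1)$ of $\max(A,0)$.*

The proof is in Appendix 2. The stationary formula of Whyte and colleagues thus survives when the flashes are restored. Its adaptation parameter is set by the worst run of frames that the mask can produce, because a slow ramp leaves time for that run to occur.

## 4 Frame order and the depth of hysteresis

A population driven once every $\ell$ frames has load

$$X_\ell=\frac c{1-\lambda_\ell},$$

so a cyclic mask has $X=X_N$. One might expect a very small amount of randomness to raise this value only slightly. In fact there is a gap, and its size can be found exactly.

Let $\theta_0\theta_1\theta_2\ldots=01101001\ldots$ be the Thue–Morse sequence, in which $\theta_k$ is the parity of the number of ones in the binary expansion of $k$. Put

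$$
\Pi_m(\lambda)=\frac{\prod_{i=0}^{m-1}(1-\lambda^{2^i})}{1-\lambda^{2^m}},\qquad
\Pi_\infty(\lambda)=\prod_{i\ge0}(1-\lambda^{2^i})=\sum_{k\ge0}(-1)^{\theta_k}\lambda^k,
$$

and

$$
X_{N,m}=X_N+\frac c2(e^\Delta-1)\big(\Pi_0(\lambda_N)-\Pi_m(\lambda_N)\big).
$$

These values increase strictly from $X_{N,0}=X_N$ to

$$
X_{N,\infty}=\underbrace{\frac c{1-\lambda_N}}_{\text{cyclic load}}+\underbrace{c\,(e^\Delta-1)\sum_{k\ge1}\theta_k\lambda_N^k}_{\text{cost of aperiodicity}} . \tag{5}
$$

**Theorem 2.** *Let $N\ge2$ and $p,\Delta>0$.*

*(a) Every mask has $X\ge X_N$, with equality exactly for cyclic masks.*

*(b) The peak loads below $X_{N,\infty}$ are exactly $X_{N,0},X_{N,1},X_{N,2},\dots$, and only periodic masks attain them.*

*(c) Every aperiodic mask has $X\ge X_{N,\infty}$. An aperiodic mask attains this bound, and masks of positive entropy come arbitrarily close to it.*

The proof is in Appendix 3. An optimal aperiodic mask is easy to describe: show the populations in rounds, and exchange the first two in round $k$ whenever $\theta_k=1$.

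By equation 4, Theorem 2 gives sharp lower bounds on $g_{\rm eff}$. By Theorem 1, it gives sharp upper bounds on the limiting depth. Table 1 evaluates both.

| $N$ | $g_{\rm eff}$, cyclic | Depth, cyclic | Least $g_{\rm eff}$, aperiodic | Greatest depth, aperiodic |
|---|---|---|---|---|
| 2 | 1.697 | 0.098 | 1.945 | 0.010 |
| 3 | 1.219 | 0.325 | 1.353 | 0.252 |
| 4 | 0.971 | 0.487 | 1.059 | 0.425 |
| $\to\infty$ | 0.331 | 1.194 | 0.331 | 1.194 |

*Table 1. Slow-ramp values at 10 Hz with the parameters of [3] (Appendix 1). Depths are in the original units.*

The fitted value $g_M=1.7$, and the stationary depth $0.097$ that it gives in [3], almost coincide with the optimum for two populations. The agreement may be accidental, since that fit was made at finite contrast rates. However, no aperiodic two-population mask at 10 Hz comes close to these values in the slow limit. It retains less than 11% of the cyclic depth.

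## 5 Random masks and contrast rate

Simple random generators can do much worse than the bound in Theorem 2. Let the mask be an irreducible Markov chain with transition matrix $\mathbf R$. Let $\ell$ be the least number of frames after which some population can recur, and put

$$
\rho=\max_i(\mathbf R^\ell)_{ii},\qquad \kappa=\frac{\log(1/\rho)}{(p+\ell)\Delta}.
$$

**Theorem 3.** *For such a mask, $X=X_\ell$. There is a constant $C$, depending on the mask and the parameters, such that the following hold for all sufficiently small $\gamma$.*

*(a) If $A>0$ and $\rho<1$, then in every cycle*

$$C^{-1}\gamma^{1/(1+\kappa)}\le\mathbb E\mathcal H_n-A\le C\gamma^{1/(1+\kappa)}.$$

*(b) If $A<0$, then $C^{-1}\gamma\le\langle\mathcal H\rangle\le C\gamma$.*

The proof is in Appendix 4. Independent frames have $\ell=1$, so $g_{\rm eff}=g$ however many populations are available. With the parameters of [3] this gives $A<0$, and no hysteresis remains in the slow limit.

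If instead each frame is chosen uniformly from the other $N-1$ populations, then $\ell=2$. At 10 Hz this gives $g_{\rm eff}=1.697$ for every $N\ge3$. For $N=3$, the depth approaches its limit with exponent $1/(1+\kappa)\approx0.43$.

## 6 Dominance and suppression durations

Because contrast stays bounded, $\langle U\rangle=\langle D\rangle$ for every mask. Equality of the two distributions is a stronger statement. It holds in a very strong approximate form when $A>0$, and it can fail when $A<0$.

**Theorem 4.**

*(a) For every mask with $A>0$, there is a constant $C$ such that almost surely $|U_n-D_n|\le C\gamma^{-1}e^{-A/\gamma}$ for all $n\ge2$.*

*(b) Take the parameters of [3], with two populations at 10 Hz. Let the frames alternate, except that each repeats its predecessor independently with probability $\zeta>0$, and put $\mu=\Delta/\zeta$. Let $\gamma\to0$ and then $\zeta\to0$. The long-run law of $U/\mu$ tends to the exponential law of mean one, and that of $D/\mu$ tends to the point mass at one. The Kolmogorov–Smirnov distance between the two laws tends to $1-e^{-1}$.*

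The proof is in Appendix 5. In part (a), the suppression threshold is nearly fixed, so each descent retraces the preceding ascent. In part (b), one repeated frame is enough to release the target. Suppression becomes a wait for a rare event, whereas dominance is timed by recovery from adaptation. The ramp equalises the means of these two processes without equalising their distributions.

## 7 Predictions

The results suggest experiments that keep the images, their contrast and the flash rate fixed, and vary only the order of the frames. Gratings of well-separated orientations are the closest match to the model. For sufficiently slow ramps, and provided the cyclic mask has $A>0$, the model predicts that:

1. Cyclic order gives deeper hysteresis than every aperiodic order.
2. No aperiodic order gives a greater limiting depth than the Thue–Morse order.
3. Independent frames give the same limiting depth as a static mask.

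## 8 Discussion

The reduced adaptation fitted in [3] has a sharp floor once it is derived from the flashes. For aperiodic masks the floor is strictly higher, and equation 5 gives it exactly.

The model assumes instantaneous firing rates, no neural noise, and one population per frame. Mondrian patterns drive many overlapping populations and are not covered. The conclusions about depth and durations also concern slow ramps. When harmful runs of frames are very rare, the limit may be reached only at rates slower than those used in [2]. In particular, our proof of Theorem 4(b) needs rates that are exponentially small in $\mu$. That theorem restricts the generality of the equal-distribution prediction, but does not contradict the data analysed in [3]. We have not tested the predictions experimentally.

## Appendix

### Appendix 1: parameters and basic estimates

Numerical values use $a=3.4$, $\varepsilon=0.05$, $g=3$, $M=0.8$ and $\tau_H=1$ s from [3], with $\Delta=0.1$. Thus $r=68/19$, $P=79/19$, and

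$$S_*\approx1.16176,\qquad c\approx0.25837,\qquad \lambda_1\approx0.65982,\qquad X_2\approx0.64115 .$$

The following lemma holds for general parameters. Write $Z=S_*+\delta\gamma-S$, and let $Z_n$ be its value at the start of suppression $n$. Thus $Z_{n+1}-Z_n=\gamma(D_n-U_n)$.

**Lemma 1.**

*(i) We have $0\le x_i\le\delta$, $v\ge1/(rP)$ and $0\le y<S$. Both $S$ and the number of switches per frame are bounded uniformly in $\gamma$, and every phase ends.*

*(ii) There is a constant $C_0$, independent of $\gamma$ and the mask, such that $Z\le C_0e^{-t}$ at time $t$ into any dominance phase. Also $Z_n>0$, and*

$$
S_*e^{-D_n}\min_i x_i^{(n)}\le Z_{n+1}\le C_0e^{-D_n}, \tag{6}
$$

*where $x_i^{(n)}$ is the adaptation at breakthrough $n$.*

*(iii) During frame $t$ we have $u\ge1-\xi_t$. Hence $b_n\ge B$.*

*Proof.* The bounds on $x_i$ follow from equation 2, and give $1/P\le u\le1$. During dominance $v\ge u/r$, and during suppression $\dot v=\gamma+y$. Hence $y\ge0$ and $v\ge1/(rP)$ throughout.

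Put $w=v-(S-\delta\gamma)/P$. It is initially positive. It satisfies $\dot w=-Pw$ during dominance and $\dot w=\delta\gamma+y$ during suppression, so it stays positive. Contrast rises only while $v\le r$, and then $w>0$ gives $S\le Pr+1$. So $S$, $y$ and $w$ are bounded, and every phase ends.

Within a frame, $\log(v/u)$ has bounded derivative and must change by at least $2\log r$ between switches. This completes (i).

For (ii), use the identity

$$u-rv=Z/S_*-x_{\sigma(t)}-rw .$$

The left side is non-positive during dominance and non-negative at its end. During dominance each $x_i$ decays as $e^{-t}$, and $w>0$ decays as $e^{-Pt}$. All the claims in (ii) follow.

For (iii), we always have $\dot x_i\le-x_i+p(1-x_i)\mathbf 1\{\sigma(t)=i\}$. So $x_i$ is at most the adaptation it would have if the mask had always been dominant. That adaptation rises during a driven frame and ends at $\xi_t$. Finally, $S\ge v\ge ru$ at breakthrough. ∎

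We use two consequences repeatedly. First, a dominance phase spends at most $\log^+(C_0/z)$ time with $Z\ge z>0$. Second, the total upward and downward travel of the contrast above any fixed level differ by a bounded amount. The mean times per cycle spent above that level in suppression and in dominance are therefore equal in the long run.

### Appendix 2: proof of Theorem 1

Lemma 1 gives $b_n\ge B$ and $s_{n+1}<S_*+\delta\gamma$. Hence $\mathcal H_n\ge A-\delta\gamma$, and clearly $\mathcal H_n\ge0$.

For the upper bound, fix $\eta>0$. By the definition of $X$, there is a finite word of positive probability whose final load exceeds $X-\eta/r$, even when equation 3 is restricted to frames in that word. If suppression lasts throughout the word, then $ru<B+\eta$ just before the word ends.

Put $S_1=\max(B,S_*)+3\eta$, and suppose that the target is suppressed at time $t$ with $S\ge S_1$. The phase began below $S_*+\gamma$. For small $\gamma$, it was therefore already at least $\eta/\gamma$ old at time $t-\eta/\gamma$. Throughout $[t-\eta/\gamma,t]$ we then have $y\le\eta$ and $v\ge B+\eta$. The word cannot have occurred in this interval.

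By the ergodic theorem, such times $t$ have upper density at most $q(\gamma)$, the probability that the word is absent from $\lfloor\eta/(\gamma\Delta)\rfloor-1$ consecutive frames. Ergodicity also gives $q(\gamma)\to0$.

Each cycle starts and ends below $S_1$, so its two phases spend equal times above $S_1$. Its dominance phase spends at most

$$(S_1-S_*+\eta)/\gamma+\log^+(C_0/\eta)$$

below $S_1$. The first $n$ cycles take time $2\sum_{j\le n}D_j+O(1/\gamma)$. Combining these facts,

$$
\limsup_{n\to\infty}\frac1n\sum_{j\le n}\mathcal H_j\le\frac{\max(A,0)+4\eta+\gamma\log^+(C_0/\eta)}{1-2q(\gamma)} .
$$

Let $\gamma\to0$ and then $\eta\to0$. ∎

### Appendix 3: proof of Theorem 2

We first solve a problem about sequences of signs. For $\omega\in\{\pm1\}^{\mathbb Z}$ and $0<\lambda<1$, put

$$Y_j=\sum_{k\ge0}\lambda^k\omega_j\omega_{j-k},\qquad J_\lambda(\omega)=\inf_jY_j .$$

Let $\mathcal T$ replace each sign $\omega_j$ by the pair $(\omega_j,-\omega_j)$, and let $\mathbf 1$ be the constant sequence of plus signs.

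The series for $\Pi_\infty$ gives $\Pi_\infty(q)>1-q/(1-q)$. Therefore

$$
\Pi_\infty(\lambda)=(1-\lambda)\Pi_\infty(\lambda^2)>\Theta:=\frac{1-2\lambda^2}{1+\lambda}. \tag{7}
$$

**Lemma 2.**

*(i) $J_\lambda(\mathcal T\omega)=(1-\lambda)J_{\lambda^2}(\omega)$. In particular, $J_\lambda(\mathcal T^m\mathbf 1)=\Pi_m(\lambda)$, and $J_\lambda(\mathcal T^m\omega)\to\Pi_\infty(\lambda)$ uniformly in $\omega$.*

*(ii) If $J_\lambda(\omega)>\Pi_\infty(\lambda)$, then $\omega$ eventually agrees with a shift of $\pm\mathcal T^m\mathbf 1$ for some $m\ge0$.*

*Proof.* Call $j$ a *stay* if $\omega_j=\omega_{j-1}$, and a *flip* otherwise. Then $Y_j=1+\lambda Y_{j-1}$ at a stay, and $Y_j=1-\lambda Y_{j-1}$ at a flip.

(i) Let $Y'_j$ be the sums for $\omega$ with parameter $\lambda^2$. At the second sign of pair $j$ in $\mathcal T\omega$, the sum is $(1-\lambda)Y'_j$, which has absolute value at most $1/(1+\lambda)$. At the first sign of any pair, the sum is therefore at least $1-\lambda/(1+\lambda)=1/(1+\lambda)$. So the second signs determine the infimum. The other claims follow by iteration, using $J_q(\mathbf 1)=1/(1-q)$ and $|J_q-1|\le q/(1-q)$.

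(ii) Suppose $\omega$ is not eventually constant. By equation 7, every $Y_j$ exceeds $\Theta$. At a stay we therefore have

$$Y_j>1+\lambda\Theta\ge\frac1{1+\lambda}.$$

Two flips send $Y$ to $1-\lambda+\lambda^2Y$, which preserves the bound $Y\ge1/(1+\lambda)$.

Suppose two successive stays were separated by an even number of flips, possibly zero. At the second stay we would have $Y\ge1+\lambda/(1+\lambda)$. This bound persists through any immediately following stays. The next flip would then give

$$Y\le1-\lambda-\frac{\lambda^2}{1+\lambda}=\Theta,$$

a contradiction. Hence all stays have the same parity, and $\omega$ is a shift of $\mathcal T\omega'$ for some $\omega'$. By (i), $J_{\lambda^2}(\omega')>\Pi_\infty(\lambda^2)$.

Repeat the argument. If it never stopped, (i) would give $J_\lambda(\omega)=\Pi_\infty(\lambda)$. It therefore stops at an eventually constant sequence. ∎

Now set $\lambda=\lambda_N$ and $V=\sum_{k\ge1}\theta_k\lambda^k=(\Pi_0-\Pi_\infty)/2$. We need the inequalities

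$$
V<\frac{\lambda+\lambda^2-\lambda^3}{1-\lambda^2}<\frac{\lambda+\lambda^2}{1-\lambda^3}<\frac\lambda{1-\lambda}. \tag{8}
$$

The first is equation 7. The second reduces to $(1+\lambda)^2-\lambda^4<(1+\lambda)^2$, and the third to $1+\lambda<1+\lambda+\lambda^2$.

In Steps 1–3, assume $X\le X_{N,\infty}=X_N+c(e^\Delta-1)V$. All statements hold almost surely.

**Step 1: each population has a timetable of period $N$.** A population that occurs at all occurs in frames $(t_j)_{j\in\mathbb Z}$. Put $W_j=t_j-jN$. Equation 3 becomes

$$
\xi_{t_j}=c\sum_{k\ge0}\lambda^ke^{\Delta(W_{j-k}-W_j)}. \tag{9}
$$

By equation 8, we can choose $K$ with $c\,(1+e^\Delta\sum_{k=1}^K\lambda^k)>X_{N,\infty}$. The integer $W_j$ can then never be smaller than all its $K$ predecessors. Hence

$$L_j=\min_{0\le k<K}W_{j-k}$$

is non-decreasing, and the population has frequency at most $1/N$. The frequencies sum to one, so all $N$ populations occur, each with frequency $1/N$.

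Whether $L_j$ increases at a presentation depends only on the preceding gaps. If this had positive probability, the ergodic theorem would make $L_j$, and hence $W_j$, grow at least linearly. The frequency would then be below $1/N$. So $L_j$ is a constant $L$, which depends on the population.

Say that presentation $j$ is *due* in frame $jN+L$ and has *delay* $d_j=W_j-L\ge0$. Among any $K$ consecutive delays, one is zero. Since $d_{j+1}\ge d_j-N$, the delays are bounded.

**Step 2: each population has upper mean delay below $2/3$.** Put $\alpha_j=\sum_{k\ge1}\lambda^kd_{j-k}$. For integers $d\ge0$ we have $e^{\Delta d}\ge1+(e^\Delta-1)d$. When $d_j=0$, equation 9 therefore gives

$$\xi_{t_j}\ge X_N+c(e^\Delta-1)\alpha_j,$$

so $\alpha_j\le V$. When $d_j\ge1$ and $\alpha_{j+1}\le V$, equation 8 gives

$$\alpha_j=\alpha_{j+1}/\lambda-d_j\le V/\lambda-1<V.$$

Working backwards from the zero delays shows that $\alpha_j\le V$ for every $j$.

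Suppose that $\limsup_n n^{-1}\sum_{j=1}^nd_j\ge2/3$. We claim that for every $K'$ there is a $j$ with

$$d_{j-1}+\dots+d_{j-h}\ge\lceil2h/3\rceil\qquad(1\le h\le K').$$

Otherwise, working backwards, we could cover any long interval by adjacent blocks of lengths $h\le K'$ with sums at most $(2h-1)/3$. The upper mean would then be at most $2/3-1/(3K')$.

Summing by parts at such a $j$ and letting $K'\to\infty$ gives

$$V\ge(1-\lambda)\sum_{h\ge1}\lceil2h/3\rceil\lambda^h=\frac{\lambda+\lambda^2}{1-\lambda^3}.$$

This contradicts equation 8.

**Step 3: only fixed neighbours can be exchanged.** Let $Q_t$ count the presentations that are due by frame $t$ but shown after it. Then

$$Q_t-Q_{t-1}=\#\{\text{presentations due in frame }t\}-1,$$

so $Q_t$ has period $N$. A presentation with delay $d$ is counted at exactly $d$ values of $t$. If $Q_t$ were always positive, some population would have upper mean delay at least one. Hence $Q_t$ has zeros.

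Cut the sequence of frames after each zero. The resulting blocks repeat with period $N$. A block of length $h$ shows exactly the $h$ presentations due in it, and these belong to the same $h$ populations in every period.

The total delay in the block is the sum of $Q_t$ over it, which is at least $h-1$. One of its populations therefore has upper mean delay at least $(h-1)/h$. By Step 2, $h\le2$.

The mask thus consists of rounds. Some populations keep a fixed position. The others form fixed adjacent pairs, each of which is shown in either order.

**Step 4: the peak load of such a mask.** Encode the order of one pair in round $j$ by a sign $\omega_j$. Measured from the first position of the pair, the population shown first in round $j$ had delay $(1-\omega_j\omega_{j-k})/2$ in round $j-k$. By equation 9, its load is

$$X_N+\tfrac c2(e^\Delta-1)(\Pi_0-Y_j).$$

The population shown second has load at most $X_N$, and unpaired populations have load $X_N$. For every mask of this form, therefore,

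$$
X=X_N+\frac c2(e^\Delta-1)\max_{\text{pairs}}\big(\Pi_0-J_\lambda(\omega)\big), \tag{10}
$$

where the maximum is zero if there are no pairs.

If $X<X_{N,\infty}$, Lemma 2(ii) applies to every pair, so the mask is eventually periodic. It is then periodic, because any event $\{\sigma_t\ne\sigma_{t+q}\}$ of positive probability occurs for infinitely many $t>0$. Each pair consequently follows a shift of some $\pm\mathcal T^m\mathbf 1$. By equation 10, $X=X_{N,m}$ for the largest such $m$, taken as zero if there are no pairs. The case $m=0$ is exactly the cyclic case. This proves all the lower bounds.

**Step 5: sharpness.** Use one pair and a uniformly random starting phase.

- The order $\mathcal T^m\mathbf 1$ gives $X=X_{N,m}$.
- The stationary Thue–Morse process is ergodic and aperiodic. For every $m$, each of its sequences is a shift of an image under $\mathcal T^m$. Lemma 2(i) and equation 10 give $X=X_{N,\infty}$.
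- Applying $\mathcal T^m$ to independent fair signs gives a mask of entropy $(\log2)/(2^mN)$ per frame. By Lemma 2(i), its peak load tends to $X_{N,\infty}$ as $m\to\infty$. ∎

### Appendix 4: proof of Theorem 3

All gaps between presentations of a population are at least $\ell$, and arbitrarily long runs of gaps equal to $\ell$ have positive probability. Hence $X=X_\ell$.

Write $\lambda=\lambda_\ell$, so that $\rho=\lambda^\kappa$. Call $j$ successive gaps of length $\ell$ for one population a *$j$-run*. If suppression lasts throughout a $j$-run, that population's adaptation reaches at least $X_\ell(1-\lambda^{j+1})$. Just before the run ends, therefore,

$$ru<B+r\lambda^j. \tag{11}$$

For a population attaining $\rho$, the gaps are independent and identically distributed, with finite mean. If $\rho<1$, the expected number of gaps needed for a $j$-run is $(\rho^{-j}-1)/(1-\rho)$. By Wald's identity, the expected wait for a new $j$-run is $O(\rho^{-j})$ from any state. For fixed $j$, it is also finite when $\rho=1$. Switches are stopping times, so these estimates apply conditionally within each phase.

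**(a)** Put $h=\gamma^{1/(1+\kappa)}$, so that $\gamma=o(h)$. Since $D_n\ge A/\gamma-\delta$, equation 6 gives

$$\mathcal H_n-A=b_n-B+O(\gamma).$$

For the upper bound, take the least $j$ with $r\lambda^j\le h$. When contrast reaches $B+2h$, suppression has lasted at least $A/\gamma-\delta$. For small $\gamma$ we then have $y\le h$ and $v\ge B+h$. By equation 11, the next complete $j$-run forces breakthrough. Thus

$$\mathbb Eb_n-B\le2h+O(\gamma h^{-\kappa})=O(h).$$

For the lower bound, consider the deficit $X_\ell-\xi$ at successive presentations of one population. A gap of length $\ell$ multiplies it by $\lambda$. A longer gap leaves it at least $e_0=(\lambda_\ell-\lambda_{\ell+1})X_\ell>0$.

Fix $\eta>0$. By Lemma 1(iii), breakthrough at contrast at most $B+\eta h$ requires a deficit of at most $\eta h/r$. It therefore requires a $j$-run ending in that frame, where $j$ is the largest integer with $e_0\lambda^{j-1}>\eta h/r$. For this $j$ we have $\rho^j=O((\eta h)^\kappa)$ and $j=O(\log(1/\gamma))$.

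The rising ramp passes through $[B,B+\eta h]$ in at most $\eta h/(\gamma\Delta)+2$ frames. These frames are determined at the start of the phase, and for small $\gamma$ they lie more than $j\ell$ frames later. Each has conditional probability at most $\rho^j$ of ending a $j$-run. Hence

$$\mathbb P(b_n\le B+\eta h)\le C\eta^{1+\kappa}+o(1),$$

with $C$ independent of $\eta$. Choose $\eta$ so that this is at most $1/2$ for small $\gamma$. Since $b_n\ge B$ always, $\mathbb Eb_n-B\ge\eta h/2$.

**(b)** Put $S_1=(B+S_*)/2>B$. After a bounded time in suppression above $S_1$, we have $y<(S_1-B)/2$. By equation 11, a run of fixed length then forces breakthrough. The expected suppression time above $S_1$ is thus $O(1)$ per cycle, and so is the long-run mean dominance time above $S_1$.

Below $S_1$ we have $Z\ge|A|/2$, so each dominance phase spends a bounded time there. Hence $\langle D\rangle=O(1)$. Conversely, $\langle D\rangle=\langle U\rangle$ and the number of switches per frame is bounded, so $\langle D\rangle$ is bounded away from zero. ∎

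### Appendix 5: proof of Theorem 4

**(a)** By Theorem 1 and equation 6, $0<Z_n\le C_0e^{\delta-A/\gamma}$ for $n\ge2$. Now use $\gamma(D_n-U_n)=Z_{n+1}-Z_n$.

**(b)** Take $\zeta$ small, and then $\gamma$ small in terms of $\zeta$. Constants in $O(\cdot)$ depend on neither, and those in $O_\zeta(\cdot)$ may depend on $\zeta$. We consider cycles $n\ge2$.

Let $G_n$ be the time from the start of suppression $n$ to the next onset of a repeated frame. Given the past, $G_n$ is within $\Delta$ of $\Delta$ times a geometric variable of mean $1/\zeta$.

*Alternation maintains suppression.* During the preceding dominance phase, $v$ falls from at least $r/P$ to at most $1/r$, and $\dot v=S-\gamma-Pv\ge-Pv$. That phase lasts at least $P^{-1}\log(r^2/P)>0.27$. Both populations therefore begin suppression with $x_i<0.6$.

A population starting below $0.6$ ends its frame below $c+0.6\lambda_1<0.655$, and returns below $0.6$ after one frame of rest. Thus $ru>1.23$ until the first repeat. Since $s_n<1.18$,

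$$U_n\ge G_n':=\min(G_n,\,0.05/\gamma),\qquad \mathbb E[G'_n\mid\text{past}]\ge\mu-\tfrac12 . \tag{12}$$

*One repeat ends suppression.* We have $r(1-c-\lambda_1X_2)<1.141$. Under alternation, end-of-frame adaptation tends to $X_2$ and $y$ tends to zero. There is therefore a fixed $j_0\ge2$ such that, at contrasts above $1.15$, suppression cannot survive $j_0$ alternations followed by a complete repeated frame.

Put $z=C_0e^{1-\mu}$, with $\zeta$ small enough that $2z<0.01$. Then $Z\le2z$ implies $S>1.15$. Let $U_n^+$ be the time spent with $Z\le2z$ during suppression $n$.

The pattern of $j_0$ alternations and one repeat cannot overlap itself, so its mean waiting time is $1/(\zeta(1-\zeta)^{j_0})$ frames. That waiting time also has a finite second moment. Hence

$$\mathbb EU_n^+\le\mu+O(1),\qquad \mathbb E(U_n^+)^2=O_\zeta(1). \tag{13}$$

*Most cycles have $Z_n\le2z$.* Let $\varphi(Z)=\min(\max(Z-z,0),z)$, and let $\Phi$ be a primitive of $\varphi$. By convexity,

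$$\Phi(Z_{n+1})-\Phi(Z_n)\le\gamma\,\varphi(Z_{n+1})(D_n-U_n).$$

The left side telescopes, and $\Phi(Z_n)$ is bounded. By equation 6, $\varphi(Z_{n+1})>0$ implies $D_n\le\mu-1$. Averaging gives

$$\langle\varphi(Z_{n+1})U_n\rangle\le(\mu-1)\langle\varphi(Z_n)\rangle .$$

On the other hand, $\varphi(Z_{n+1})\ge\varphi(Z_n)-\gamma U_n^+$. Equations 12 and 13, with the Cauchy–Schwarz inequality, give

$$
\langle\varphi(Z_{n+1})U_n\rangle\ge\langle\varphi(Z_n)G_n'\rangle-\gamma\langle U_n^+G_n\rangle\ge(\mu-\tfrac12)\langle\varphi(Z_n)\rangle-O_\zeta(\gamma).
$$

Hence $\langle\varphi(Z_n)\rangle=O_\zeta(\gamma)$, and the long-run fraction of cycles with $Z_n>2z$ is $O_\zeta(\gamma)$.

*The two laws.* Call a cycle *regular* if $Z_n,Z_{n+1}\le2z$ and $(j_0+1)\Delta<G_n<0.05/\gamma$. The other cycles have long-run fraction $O(\zeta)+O_\zeta(\gamma)$. In a regular cycle, $G_n\le U_n\le G_n+\Delta$. This gives the exponential limit for $U/\mu$.

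At breakthrough in a regular cycle, both populations have $x_i\ge ce^{-2\Delta}$. Equation 6 and $Z_{n+1}\le2z$ then give $D_n\ge\mu-O(1)$.

The mean dominance time with $Z\le2z$ equals $\langle U^+\rangle$. The remaining dominance time is at most $\mu\,\mathbf 1\{Z_{n+1}>2z\}$. Therefore

$$\langle D\rangle\le\mu+O(1)+O_\zeta(\gamma).$$

In the stated limit, the non-negative variable $D/\mu$ is at least $1-o(1)$ with probability $1-o(1)$, and has mean at most $1+o(1)$. It therefore converges to one in probability. The Kolmogorov–Smirnov distance tends to $\max(1-e^{-1},e^{-1})=1-e^{-1}$. ∎
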